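# Iterative thresholding with mixed multi-constraints: a counterexample and the exact range of exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Khoramian proved that iterative thresholding converges in norm for least squares with the penalty $\sum_\gamma w_\gamma|f_\gamma|^{p_\gamma}$, provided the weights are bounded away from zero and the exponents take finitely many values in $[1,2]$. We determine how far the condition on the exponents can be relaxed. Let the exponents be arbitrary in $[1,\infty)$ and let the weights lie between two positive constants. Then the iteration converges in norm on every problem that has a minimizer if and only if the exponents are bounded or at most one of them equals 1. In the remaining case we construct an injective compact operator and data for which the iterates started at 0 converge weakly to the unique minimizer but stay at distance at least $1/3$ from it. If convergence is required for all weights bounded away from zero, exactly the bounded sequences of exponents are allowed.

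## 1 Introduction

Let $K:\mathcal H\to\mathcal H'$ be a linear operator between real Hilbert spaces with $\|K\|<1$, and let $g$ be a noisy observation of $Kf$. Write $f_\gamma=\langle f,\varphi_\gamma\rangle$ for the coefficients of $f$ in a countable orthonormal basis $(\varphi_\gamma)_{\gamma\in\Gamma}$. Prior knowledge about these coefficients is often used by minimizing
$$\Phi(f)=\|Kf-g\|^2+\sum_{\gamma\in\Gamma}w_\gamma|f_\gamma|^{p_\gamma},\qquad w_\gamma>0,\quad 1\le p_\gamma<\infty .$$
The thresholding algorithm for $\Phi$ is
$$f^n=\mathbf S_{W,\mathbf P}\big(f^{n-1}+K^*(g-Kf^{n-1})\big),\tag{1}$$
where $W=(w_\gamma)$, $\mathbf P=(p_\gamma)$, and the $\gamma$-th coefficient of $\mathbf S_{W,\mathbf P}(h)$ minimizes $t^2-2h_\gamma t+w_\gamma|t|^{p_\gamma}$.

For weights bounded away from zero, Daubechies, Defrise and De Mol [5] proved norm convergence with a single exponent in $[1,2]$. Khoramian [11] extended this to *mixed multi-constraints*, that is, to finitely many distinct exponents in $[1,2]$.

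When exponents exceed 2, $\Phi$ may have no minimizer in $\mathcal H$. We therefore call $(W,\mathbf P)$ *admissible* if (1) converges in norm for all $f^0$ and all $\mathcal H',K,g$ for which $\Phi$ has a minimizer. For weights between two positive constants we show that
$$(W,\mathbf P)\text{ is not admissible}\iff \sup_\gamma p_\gamma=\infty\ \text{ and at least two }p_\gamma\text{ equal }1 .$$
Thus the first of the penalties
$$|f_1|+|f_2|^2+|f_3|^3+|f_4|^4+\cdots,\qquad |f_1|+|f_2|+|f_3|^3+|f_4|^4+\cdots$$
is admissible and the second is not. The second is a mixture of two admissible blocks, one of them two-dimensional. We also show that every unbounded $\mathbf P$ fails for suitable weights $w_\gamma\ge1$.

The idea of the counterexample is as follows. Near a nonzero point, a high power resists motion away from the origin far more than motion toward it. Many such coordinates can turn the error $f^n-f^*$ through a right angle while hardly shortening it, but they do so only in a limited range of values of $\Phi-\min\Phi$. One coordinate of exponent 1 holds the error in place between these ranges. A second cancels the linear term that the first contributes to the optimality condition.

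The closest other work is the following.

- Combettes and Pesquet [4] prove norm convergence when every coefficient carries an $\ell^1$ term with weight bounded below. Garrigos, Rosasco and Villa [7] show that those iterates lie in a finite-dimensional subspace. Lorenz and Resmerita [12] study regularization with variable exponents not exceeding 2.
- Baillon [1], Güler [9] and Hundal [10] give weakly but not strongly convergent gradient flows, proximal iterations and alternating projections. Bauschke and Tung [2] do so for FISTA. These examples use specially designed convex functions or cones, whereas our penalty is prescribed. Slow rotation through infinitely many orthogonal directions goes back to Genel and Lindenstrauss [8].
- Bruck [3] proved norm convergence of the gradient flow of an even convex function, and Okochi [13] weakened the evenness assumption. We use their idea of testing against a reflected point. Bounding a squared displacement by a sum of squared steps is a method of Sakai [14] for products of projections.

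Section 2 contains the examples and the convergence theorems. Section 3 combines them and treats the functional of Daubechies and Teschke [6].

## 2 The thresholding algorithm with arbitrary exponents

### 2.1 Surrogate functionals and weak convergence

Put $\|x\|_*^2=\|x\|^2-\|Kx\|^2$, which defines an equivalent Hilbert norm. As in [5, 11], $f^n$ minimizes the surrogate functional $\Phi(f)+\|f-f^{n-1}\|_*^2$.

Let $f^*$ satisfy $\Phi(f^*)<\infty$, and put $\xi=2K^*(g-Kf^*)$. Define
$$D_\gamma(t)=w_\gamma\big(|f^*_\gamma+t|^{p_\gamma}-|f^*_\gamma|^{p_\gamma}\big)-\xi_\gamma t .$$
Then
$$\Psi(x):=\Phi(f^*+x)-\Phi(f^*)=\|Kx\|^2+\sum_\gamma D_\gamma(x_\gamma).$$
So $f^*$ is a minimizer exactly when each $\xi_\gamma$ is a subgradient of $w_\gamma|\cdot|^{p_\gamma}$ at $f^*_\gamma$, that is, when every $D_\gamma\ge0$.

Assume this, and put $x^n=f^n-f^*$. The optimality condition for (1) reads
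$$2(x^{n-1}-x^n)=2K^*Kx^{n-1}+\zeta^n,\qquad \zeta^n_\gamma\in\partial D_\gamma(x^n_\gamma).\tag{2}$$
The following facts are standard.

**Lemma 2.1.**

A) For all $c\in\mathcal H$,
$$\|x^n-c\|_*^2+\|x^n-x^{n-1}\|_*^2+\Psi(x^n)\le\|x^{n-1}-c\|_*^2+\Psi(c).$$

B) The numbers $\ell_n=\|x^{n-1}\|_*^2-\|x^n\|_*^2$ are summable, and
$$\ell_n=\|x^n-x^{n-1}\|_*^2+2\|Kx^n\|^2+\sum_\gamma\zeta^n_\gamma x^n_\gamma\ \ge\ \Psi(x^n).$$
All the terms are nonnegative.

C) $\Psi(x^n)$ is nonincreasing with limit 0, and $f^n$ converges weakly to a minimizer. If some $\Psi(x^n)$ is 0, the sequence is constant from that index on.

*Proof.* By (2), $2(I-K^*K)(x^{n-1}-x^n)=2K^*Kx^n+\zeta^n$, and this is a subgradient of $\Psi$ at $x^n$. Pairing it with $c-x^n$ gives A. Pairing it with $x^n$ gives B, since $\zeta^n_\gamma x^n_\gamma\ge D_\gamma(x^n_\gamma)$.

Taking $c=x^{n-1}$ in A gives
$$2\|x^n-x^{n-1}\|_*^2\le\Psi(x^{n-1})-\Psi(x^n).\tag{3}$$
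With B, this proves the assertions about $\Psi(x^n)$. By lower semicontinuity, weak cluster points of $f^n$ are minimizers. By A, the $*$-distance to each minimizer is nonincreasing. Opial's lemma now gives weak convergence. ∎

### 2.2 Failure of strong convergence

The first lemma forces the iterates to follow a prescribed path.

**Lemma 2.2.** Suppose $\|x^n\|\le1$ for all $n$. Let $E_0>E_1>\cdots>0$, $\eta_\nu\ge0$ and $c_\nu\in\mathcal H$ satisfy

(i) $\Psi(c_\nu)\le E_\nu$;

(ii) $\|x-c_{\nu+1}\|^2\le\|x-c_\nu\|^2+\eta_\nu$ whenever $\|x\|\le1$ and $\Psi(x)\le E_\nu$.

Let $n_\nu$ be the first index with $\Psi(x^{n_\nu})\le E_\nu$. Then
$$\|x^{n_\nu}-c_\nu\|_*^2\le\|x^0-c_0\|^2+\sum_\mu(\eta_\mu+5E_\mu).$$

*Proof.* By Lemma 2.1A, $\|x^n-c_\nu\|_*^2$ does not increase at steps $n<n_\nu$, and it increases by at most $E_\nu$ at step $n_\nu$. For $x=x^{n_\nu}$ we have $\|K(x-c_\nu)\|^2\le4E_\nu$, so (ii) gives
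$$\|x-c_{\nu+1}\|_*^2\le\|x-c_\nu\|_*^2+4E_\nu+\eta_\nu .$$
Since $n_\nu$ is nondecreasing, adding these estimates proves the claim. ∎

**Lemma 2.3.** Consider a coordinate with weight $w$ and exponent $p>2$. For $a>0$ put
$$\epsilon=wpa^p,\qquad f^*_\gamma=-a,\qquad \xi_\gamma=-\epsilon/a,\qquad \kappa_\gamma=\sqrt\epsilon/a .$$
Then $\xi_\gamma^2/\kappa_\gamma^2=\epsilon$, and $\phi_\gamma(t)=D_\gamma(t)+\kappa_\gamma^2t^2$ satisfies

A) $\phi_\gamma(t)\le2\epsilon$ for $0\le t\le a$;

B) $\phi_\gamma(t)\ge(p-1)\delta^2\epsilon/2$ for $t\le-\delta a$, where $\delta>0$.

*Proof.* We have $D_\gamma(t)=w(|t-a|^p-a^p)+\epsilon t/a$. This is at most $\epsilon$ on $[0,a]$, and $D_\gamma''\ge(p-1)\epsilon/a^2$ on $(-\infty,0]$. ∎

**Theorem 2.4 (Counterexamples).** Let $\sup_\gamma p_\gamma=\infty$.

A) Suppose $\sup_\gamma w_\gamma<\infty$ and at least two exponents equal 1. Then there are an injective Hilbert–Schmidt operator $K$ with $\|K\|\le1/2$ and data $g$ such that $\Phi$ has a unique minimizer $f^*$, and the iterates from $f^0=0$ satisfy $\|f^n-f^*\|\ge1/3$ for all $n$.

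B) Without any assumption on the number of exponents equal to 1, the same conclusion holds for a suitable choice of weights $w_\gamma\ge1$.

*Proof.* A) Let $p_\alpha=p_\beta=1$ with $\alpha\ne\beta$, and write $s(x)=w_\alpha x_\alpha$, $r(x)=w_\beta x_\beta$. For a large integer $M$ and $k\ge1$ put
$$N_k=2^kM,\qquad\delta_k=N_k^{-2},\qquad\sigma_k=\delta_1\cdots\delta_k .$$
Constants in $O(\cdot)$ depend only on $w_\alpha$ and $w_\beta$.

Fix two disjoint infinite sets of basis vectors, on each of which the exponents exceed 2 and tend to infinity. From the first we will select distinct vectors $u_k,z_k$, called *carriers*. From the second we will select distinct vectors $b_\nu$, called *barriers*. Here $\nu=(k,j)$ with $0\le j<2N_k$. These pairs are ordered lexicographically, $\nu+1$ is the successor of $\nu$, and $k$ is the *stage* of $\nu$. We write $u_k(x)$ for $\langle x,u_k\rangle$, and similarly for the other vectors.

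*The path.* Let $\omega=\pi/(2N_k)$ and
$$(e,e',\theta)=\begin{cases}(u_k,z_k,j\omega),&j<N_k,\\ (z_k,u_{k+1},(j-N_k)\omega),&j\ge N_k.\end{cases}$$
Define
$$v_\nu=\tfrac12(\cos\theta\,e+\sin\theta\,e'),\qquad\tau_\nu=-\sin\theta\,e+\cos\theta\,e' .$$
Then $v_{\nu+1}=\cos\omega\,v_\nu+\frac12\sin\omega\,\tau_\nu$.

For $j<N_k$ put $t_\nu(x)=\langle x,\tau_\nu\rangle$. For $j\ge N_k$ put
$$t_\nu(x)=\langle x,\tau_\nu\rangle+\frac{\cos\theta}{\sigma_{k+1}}\Big(\sum_{i>k+1}\sigma_iu_i(x)-s(x)\Big).\tag{4}$$
Note that $\sum_{i>k+1}\sigma_i\le\delta_k\sigma_{k+1}$. Hence $\|t_\nu\|\le T_k:=2+w_\alpha/\sigma_{k+1}$, whichever carriers are selected. Put $Q_k=16T_k^2/\delta_k^2$.

*The parameters.* Proceed by induction on $k$, with $\epsilon_0=1$. First select the barriers of stage $k$, with exponents satisfying
$$(p-1)\delta_k^2/2>Q_k^{2N_k}.\tag{5}$$
For $\epsilon_k>0$, define $a_\nu$ by $wpa_\nu^p=\epsilon_k$, where $w,p$ belong to $b_\nu$, and put
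$$E_{k,j}=Q_k^{2N_k-j}\epsilon_k .$$
As $\epsilon_k\to0$, both $a_\nu$ and $\epsilon_k/a_\nu^2$ tend to 0, because $p>2$. We can therefore fix $\epsilon_k$ so that
$$\begin{gathered}Q_kE_{k,0}\le\epsilon_{k-1},\qquad E_{k,0}\le\delta_k\sigma_{k+1},\qquad\sum_ja_{k,j}\le\delta_k,\\ \sum_j\frac{E_{k,j}}{\delta_k^2}\Big(T_k+\frac1{a_{k,j}}\Big)^2\le\frac{2^{-k}}{16}.\end{gathered}\tag{6}$$

Now define $f^*$, $\xi$ and numbers $\kappa_\gamma$ as follows.

- On $b_\nu$ use Lemma 2.3 with $a=a_\nu$. On $u_1$ use it with $a=1/2$.
- Put $f^*_\alpha=0$, $f^*_\beta=\sigma_1/w_\beta$, $\xi_\alpha=w_\alpha$ and $\xi_\beta=w_\beta$.
- On all other coordinates put $f^*_\gamma=\xi_\gamma=0$ and take $\kappa_\gamma>0$.

Each $\xi_\gamma$ is a subgradient of $w_\gamma|\cdot|^{p_\gamma}$ at $f^*_\gamma$. Since the weights are bounded, we can select carriers with such large exponents, and take the free $\kappa_\gamma$ so small, that $\phi_\gamma=D_\gamma+\kappa_\gamma^2t^2$ satisfies
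$$\phi_\gamma\le\epsilon_k\quad\text{on }[-\tfrac14,\tfrac12]\quad\text{for the coordinates }u_k,z_k .\tag{7}$$
We also arrange that $\sum\kappa_\gamma^2\le1/16$ over the non-barrier indices other than $\alpha,\beta$.

*The operator and the data.* Put $\rho_\nu(x)=t_\nu(x)-b_\nu(x)/a_\nu$. Let $Kx$ be the sequence with components
$$\kappa_0\big(s(x)+r(x)\big),\qquad\kappa_\gamma x_\gamma\ \ (\gamma\ne\alpha,\beta),\qquad\delta_k^{-1}\sqrt{E_\nu}\,\rho_\nu(x)\ \ (\nu=(k,j)).$$
Here $\kappa_0>0$ is chosen so that the first functional has norm $1/4$. By (6), the Hilbert–Schmidt norm of $K$ is at most $1/2$.

If $Kx=0$, then $x_\gamma=0$ for $\gamma\ne\alpha,\beta$. The equation $\rho_{1,N_1}(x)=0$ then gives $s(x)=0$, and so $r(x)=0$. Thus $K$ is injective.

By (6), $\sum_kN_k\epsilon_k<\infty$. Hence $f^*\in\mathcal H$ has finite penalty, and
$$h=\tfrac12\big(1/\kappa_0,\ (\xi_\gamma/\kappa_\gamma)_{\gamma\ne\alpha,\beta},\ 0\big)$$
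is square summable. We have $2K^*h=\xi$. With $g=Kf^*+h$, the vector $f^*$ is therefore the unique minimizer, and
$$\Psi(x)=\kappa_0^2(s+r)^2+2s_-+2(r+\sigma_1)_-+\sum_{\gamma\ne\alpha,\beta}\phi_\gamma(x_\gamma)+\sum_\nu\frac{E_\nu}{\delta_k^2}\rho_\nu(x)^2,\tag{8}$$
where $s=s(x)$, $r=r(x)$ and $t_-=\max(-t,0)$.

*Condition (i) of Lemma 2.2.* For $\nu=(k,j)$ define $c_\nu$ as follows.

- Its carrier coordinates are those of $v_\nu$, except that $u_k(c_\nu)=-\delta_{k+1}u_{k+1}(v_\nu)$ when $j\ge N_k$.
- Put $s(c_\nu)=-r(c_\nu)=\sum_i\sigma_iu_i(c_\nu)$. This number lies in $[0,\sigma_k]$ and is 0 when $j\ge N_k$.
- Put $b_{k,i}(c_\nu)=a_{k,i}\,t_{k,i}(c_\nu)$ for $i\le j$. This is well defined because the functionals $t_\mu$ do not involve barriers.
- All remaining coordinates are 0.

If $i\le j$ lie in the same half of the stage, then $t_{k,i}(c_\nu)=\frac12\sin((j-i)\omega)$. If $i<N_k\le j$, then
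$$t_{k,i}(c_\nu)=-\sin(i\omega)\,u_k(c_\nu)+\cos(i\omega)\,z_k(c_\nu).$$
In both cases the value lies in $[0,1]$. Consequently
$$\|c_\nu-v_\nu\|=O(\delta_k),\tag{9}$$
and $\|c_\nu\|\le1$ for large $M$.

Every $t_\mu$ of an earlier stage $k'<k$ vanishes at $c_\nu$. Indeed, $u_{k'}(c_\nu)=z_{k'}(c_\nu)=0$ and $\sum_{i>k'}\sigma_iu_i(c_\nu)=s(c_\nu)$. Thus $\rho_\mu(c_\nu)=0$ for all $\mu\le\nu$.

For $\mu>\nu$ of stage $k'$ we have $|\rho_\mu(c_\nu)|\le T_{k'}$. The corresponding term of (8) is at most $Q_{k'}E_\mu/16\le E_{\mu-1}/16$. These terms sum to at most $E_\nu/15$.

The first three terms of (8) vanish at $c_\nu$. By Lemma 2.3A and (7), the barriers and carriers contribute at most $(4N_k+3)\epsilon_k\le E_\nu/2$. Hence $\Psi(c_\nu)\le E_\nu$.

*Condition (ii) of Lemma 2.2.* Let $\|x\|\le1$ and $\Psi(x)\le E_\nu$. From (8), Lemma 2.3B, (5) and (6),
$$|\rho_\nu(x)|\le\delta_k,\qquad b_\nu(x)/a_\nu\ge-\delta_k,\qquad s(x)\ge-\delta_k\sigma_{k+1}.$$
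So $t_\nu(x)\ge-2\delta_k$, and (4) gives $\langle x,\tau_\nu\rangle\ge-4\delta_k$. Therefore
$$\|x-v_{\nu+1}\|^2-\|x-v_\nu\|^2=2(1-\cos\omega)\langle x,v_\nu\rangle-\sin\omega\,\langle x,\tau_\nu\rangle\le O(\delta_k).$$
By (9), condition (ii) holds with $\eta_\nu=O(\delta_k)$.

*Conclusion.* We have $x^0=-f^*$ and $\|x^0-\frac12u_1\|=O(\delta_1)$. Thus $\|x^n\|\le\frac2{\sqrt3}\|x^0\|\le1$ for large $M$. Also
$$\sum_\nu(\eta_\nu+5E_\nu)=O\Big(\sum_kN_k\delta_k\Big)=O(1/M).$$
Lemma 2.2 gives $\|x^{n_\nu}-v_\nu\|=O(M^{-1/2})$, uniformly in $\nu$. Choose $M$ so that this distance is at most $1/20$.

The vectors $v_{k,0}=u_k/2$ are orthogonal, so the indices $n_\nu$ are unbounded. Since $\|x^n\|_*$ is nonincreasing, every $n$ satisfies
$$\|x^n\|\ge\|x^n\|_*\ge\frac{\sqrt3}2\cdot\frac9{20}>\frac13 .$$

B) Repeat the construction without the distinguished coordinates $\alpha,\beta$ and without the first component of $K$. Take $t_\nu(x)=\langle x,\tau_\nu\rangle$ for every $\nu$, and $T_k=1$. Give weight 1 to every coordinate that is not a barrier.

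This time first fix $a_{k,j}=\delta_k/(2N_k)$, and choose all the $\epsilon_k$ to satisfy (6). Then select each barrier of stage $k$ with an exponent so large that
$$(p-1)\delta_k^2\epsilon_{k+1}/2>E_{k,0},\qquad pa_\nu^p\le\epsilon_{k+1}.$$
Give it the weight $\epsilon_{k+1}/(pa_\nu^p)\ge1$, so that Lemma 2.3 applies with $\epsilon=\epsilon_{k+1}$. Define $K$ and $g$ as before, and put
$$c_\nu=v_\nu+\sum_{\mu\le\nu}a_\mu\langle v_\nu,\tau_\mu\rangle b_\mu .$$

For $\mu\le\nu$, the number $\langle v_\nu,\tau_\mu\rangle$ lies in $[0,1/2]$, and it vanishes unless $\mu$ has stage $k-1$ or $k$. Hence (9) holds and $\rho_\mu(c_\nu)=0$ for $\mu\le\nu$. The barriers and carriers contribute at most $(6N_k+3)\epsilon_k\le E_\nu/2$ to $\Psi(c_\nu)$. The remaining estimates are unchanged, and $K$ is injective because every $\kappa_\gamma$ is positive. ∎

### 2.3 Strong convergence when at most one exponent equals 1

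For the rest of Section 2 we assume that $\Phi$ has a minimizer and that

**(L)** there are $p_0\in(1,2]$ and $w_0>0$ such that $w_\gamma\ge w_0$ whenever $p_\gamma\le p_0$.

We take $f^*$ to be the weak limit of $f^n$, so that $x^n\rightharpoonup0$. By Lemma 2.1C we may assume $\Psi(x^n)>0$ for all $n$. Constants $C$ may depend on the problem and on $f^0$, but not on iteration indices.

Partition $\Gamma$ into
$$\begin{aligned}\Gamma_0&=\{\gamma:p_\gamma=1,\ |\xi_\gamma|<w_\gamma\}\cup\{\gamma:1<p_\gamma\le p_0,\ |\xi_\gamma|\le w_\gamma/4\},\\ \Gamma_1&=\{\gamma:p_\gamma=1,\ |\xi_\gamma|=w_\gamma\},\end{aligned}$$
and the remaining set $\Gamma_2$. Since $\xi\in\mathcal H$, condition (L) shows that $\Gamma_1$ is finite and that the exponents on $\Gamma_2$ are bounded away from 1.

**Lemma 2.5.** $\sum_{\gamma\in\Gamma_0}|x^n_\gamma|^2\le C\Psi(x^n)$.

*Proof.* Let $\gamma\in\Gamma_0$. If $p_\gamma=1$, then $f^*_\gamma=0$ and $D_\gamma(t)\ge(w_\gamma-|\xi_\gamma|)|t|$. These coefficients are bounded away from zero.

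If $p=p_\gamma>1$, put $q=1/(p-1)\ge1$. On $[-\frac12,\frac12]$, the inverse of $t\mapsto p|t|^{p-1}\operatorname{sign}t$ has derivative at most $q2^{1-q}\le2$. As $|\xi_\gamma|/w_\gamma\le1/4$, this gives $|D_\gamma'(t)|\ge w_0\min(1/4,|t|/2)$.

In both cases $t^2\le CD_\gamma(t)$ on any fixed bounded interval, uniformly in $\gamma$. The sequence $x^n$ is bounded. ∎

**Lemma 2.6.** Let $p=p_\gamma>1$ and $D=D_\gamma$.

A) If $p$ lies in a compact set $J\subset(1,\infty)$, then $D(-t)\le C_JD(t)$.

B) If $p\ge2$ and $0<\theta\le1/2$, then
$$D(-\theta t)\le e^{5p\theta}D(t),\qquad D(-\theta t)\le D(t)+w_\gamma(3|f^*_\gamma|)^p .$$

*Proof.* If $f^*_\gamma=0$, then $D$ is even. Otherwise scaling and reflection reduce the claims to $D(t)=|1+t|^p-1-pt$.

A) The ratio $D(-t)/D(t)$ is continuous in $(p,t)$ for $t\ne0$. It tends to 1 as $t\to0$ and as $|t|\to\infty$, uniformly for $p\in J$.

B) For $t\ge0$ we have $D(-\theta t)\le D(-t)\le D(t)$, because $D''(-u)\le D''(u)$ for $u\ge0$. For $t\le-4$ we have $1+\theta|t|\le|1+t|$, so again $D(-\theta t)\le D(t)$.

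For $-4<t<0$ we have $D(-\theta t)\le3^p$. Taylor's formula and Bernoulli's inequality give
$$D(-\theta t)\le\tfrac12p^2\theta^2t^2e^{4p\theta},\qquad D(t)\ge\tfrac12pt^2 .$$
Finally, $p\theta^2\le e^{p\theta}$. ∎

**Lemma 2.7.** Let $y^n$ be the part of $x^n$ supported on a set $\Gamma'\subset\Gamma$. Suppose $\|x^n-y^n\|^2\le C\Psi(x^n)$ for large $n$. Then, for large $j$ and all $k\ge j$,
$$2\langle y^j-y^{j-1},y^k\rangle=-\sum_{\gamma\in\Gamma'}\zeta^j_\gamma x^k_\gamma+O(\ell_j).$$

*Proof.* By (2), the remainder is $-2\langle Kx^{j-1},Ky^k\rangle$. Lemma 2.1 gives $\|Kx^{j-1}\|^2\le C\ell_j$ and $\|Ky^k\|^2\le C\Psi(x^k)\le C\ell_j$. ∎

We will also use the following consequence of convexity:
$$\zeta^j_\gamma\,t\le\zeta^j_\gamma x^j_\gamma+D_\gamma(t)\qquad(t\in\mathbb R).\tag{10}$$

**Theorem 2.8.** Suppose that (L) holds, $\sup_\gamma w_\gamma<\infty$, and at most one exponent equals 1. Then $(W,\mathbf P)$ is admissible.

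*Proof.* Let $y^n$ be the part of $x^n$ supported on $\Gamma_2$.

*Step 1: $\|x^n-y^n\|^2\le C\Psi(x^n)$ for large $n$.* By Lemma 2.5, only the case $\Gamma_1=\{\alpha\}$ needs attention.

For $\gamma\in\Gamma_2$ let $q=p_\gamma/(p_\gamma-1)$. These numbers are bounded. The convex conjugate of $w_\gamma|\cdot|^{p_\gamma}$ is homogeneous of degree $q$ and has the value $\xi_\gamma f^*_\gamma/q$ at $\xi_\gamma$. Hence, for $|\epsilon|\le1/2$,
$$\sup_t\big(\epsilon\xi_\gamma t-D_\gamma(t)\big)=\frac{(1+\epsilon)^q-1-q\epsilon}{q}\,\xi_\gamma f^*_\gamma\le C\epsilon^2\xi_\gamma f^*_\gamma .$$
Sum over $\Gamma_2$ and take $\epsilon=\pm\sqrt{\Psi(x^n)}$. This gives
$$\Big|\sum_{\gamma\in\Gamma_2}\xi_\gamma x^n_\gamma\Big|\le C\sqrt{\Psi(x^n)}.$$
The same bound holds for the sum over $\Gamma_0$, by Lemma 2.5. It also holds for the sum over all of $\Gamma$, which equals $2\langle g-Kf^*,Kx^n\rangle$. It therefore holds for the single remaining term $\xi_\alpha x^n_\alpha$. Since $|\xi_\alpha|=w_\alpha>0$, Step 1 follows.

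*Step 2: an estimate at separated levels.* For large $M$, the inequality $p_\gamma>M$ implies $|f^*_\gamma|\le1/10$. Since the weights are bounded and $3/10<1/e$,
$$\sum_{p_\gamma>M}w_\gamma(3|f^*_\gamma|)^{p_\gamma}\le C(3/10)^{M-2}\|f^*\|^2\le e^{-M}$$
for large $M$. Apply Lemma 2.6 separately to the exponents below 2, in $[2,M]$, and above $M$. For $0<\theta\le1/2$ we obtain
$$\sum_{\gamma\in\Gamma_2}D_\gamma(-\theta x^k_\gamma)\le Ce^{5M\theta}\Psi(x^k)+e^{-M}.$$

Write $\Psi(x^n)=e^{-M_n}$. If $j$ is large and $M_k>M_j$, take $M=M_j$ and $\theta=(M_k-M_j)/(5M_k)$. The right side is then at most $Ce^{-M_j}\le C\ell_j$. Using (10) with $t=-\theta x^k_\gamma$, and then Lemma 2.7, we get
$$\langle y^j-y^{j-1},y^k\rangle\le C\ell_j\,\frac{M_k}{M_k-M_j}.\tag{11}$$

*Step 3: averaging over levels.* Fix a large $n$, with $M_n\ge1$. For $T>M_n+1$, let $i$ be the last index with $M_i<T-1$, and let $k$ be the first index with $M_k\ge T$.

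The values $\Psi(x^j)$ with $i<j<k$ differ by at most a factor $e$. If $k\ge i+2$, then (3) and the Cauchy–Schwarz inequality give
$$\|x^{k-1}-x^{i+1}\|_*^2\le(k-i-2)\Psi(x^{i+1})\le e\sum_{j>i}\ell_j .$$
Single steps also tend to zero, so $\|y^k-y^i\|\to0$ as $T\to\infty$. By weak convergence, $\langle y^n,y^k\rangle\to0$.

Summing (11) over $n<j\le i$ now yields
$$\|y^k\|^2\le o(1)+C\sum_{j>n}\ell_j+CV(T),\qquad V(T)=\sum_{j>n:\ M_j<T-1}\frac{\ell_jM_j}{T-M_j}.$$
Moreover,
$$\int_2^\infty\frac{V(T)}{T\log T}\,dT\le\sum_{j>n}\frac{\ell_j}{\log(M_j+1)}\int_{M_j+1}^\infty\frac{M_j\,dT}{T(T-M_j)}=\sum_{j>n}\ell_j<\infty .$$
Since $\int_2^\infty dT/(T\log T)$ diverges, $\liminf_{T\to\infty}V(T)=0$.

Thus $\liminf_k\|y^k\|^2\le C\sum_{j>n}\ell_j$ for every large $n$, and this lower limit is 0. Step 1 and the monotonicity of $\|x^k\|_*$ give $x^k\to0$. ∎

### 2.4 Strong convergence for bounded exponents

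It remains to control an arbitrary finite set $\Gamma_1$. The next proposition does this.

**Proposition 2.9.** For each $m\ge1$ there is a constant $C_m$ with the following property. Let $y_0,\dots,y_N$ lie in a real Hilbert space, let $\ell_j>0$, and let $\lambda_j,s_k\in[0,\infty)^m$. Suppose that, for $1\le j\le k\le N$,
$$\|y_j-y_{j-1}\|^2\le\ell_j,\qquad\Big|\|y_k-y_{j-1}\|^2-\|y_k-y_j\|^2-\lambda_j\cdot s_k\Big|\le\ell_j .\tag{12}$$
Then $\|y_N-y_0\|^2\le C_m\sum_j\ell_j$.

*Proof.* For an interval of integers $I=[a,b]$ with $a<b$, put
$$d(I)=\|y_b-y_a\|,\quad L(I)=\sum_{a<j\le b}\ell_j,\quad\Lambda(I)=\sum_{a<j\le b}\lambda_j,\quad G(I)=\frac{d(I)^2}{L(I)} .$$
Call $G(I)$ the *gain* of $I$. Summing (12) gives, for $k,l\ge b$,
$$\Big|\|y_k-y_a\|^2-\|y_k-y_b\|^2-\Lambda(I)\cdot s_k\Big|\le L(I),\tag{13}$$
$$|\Lambda(I)\cdot(s_k-s_l)|\le2d(I)\|y_k-y_l\|+2L(I).\tag{14}$$
Applying (13) to $[a,k]$, with test index $b$, gives $\|y_b-y_k\|^2\le d(I)^2+L(I)$ for $k\in I$. So if $G(I)\ge1$, the points indexed by $I$ have diameter at most $3d(I)$.

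To *cut $I$ at level $H\ge1$*, start at its left end and close a block as soon as its gain reaches $H$. Start the next block at the same index. This produces full blocks and possibly a remainder. If $B$ is a block or the remainder, with left end $u$, then
$$\|y_k-y_u\|^2\le2HL(B)\qquad(k\in B).\tag{15}$$
Indeed, $\|y_k-y_u\|\le\sqrt{HL([u,k-1])}+\sqrt{\ell_k}$. For the union of two consecutive pieces, (15) holds with $4H$ in place of $2H$.

All these facts remain true if $\ell$ is replaced by a larger sequence $\ell'$. We then write $L'$ and $G'$.

*Step 1: a bounded induction parameter.* Write $J\prec I$ if $J\subset I$ and there are $\mu\in[0,\infty)^m$ and $t\in I$ such that
$$1\le\mu\cdot s_k\le2\quad(k\in J),\qquad\mu\cdot s_t<\frac1{2m^2}.$$
We claim that every chain $I_0\succ I_1\succ\cdots\succ I_r$ has $r\le2^m$. The argument is the usual one for colouring shift graphs.

Let $\mu_i,t_i$ witness $I_i\prec I_{i-1}$. For $i<k$ we have $t_k\in I_i$, so some coordinate $\chi=\chi(i,k)$ satisfies $\mu_{i,\chi}s_{t_k,\chi}\ge1/m$. If $i<k<l$ and $\chi(i,k)=\chi(k,l)=\chi$, then
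$$m^{-2}\le(\mu_{i,\chi}s_{t_l,\chi})(\mu_{k,\chi}s_{t_k,\chi})<m^{-2},$$
which is impossible. The $r$ sets $\{\chi(i,k):k>i\}$, $1\le i\le r$, are therefore distinct subsets of $\{1,\dots,m\}$. This proves the claim.

Call the greatest length of a chain starting at $I$ its *depth*. By induction on depth, it suffices to prove the following statement: if $H\ge1$ and every $J\prec I^*$ has $G(J)<H$, then $G(I^*)<A_mH$, where $A_m$ depends only on $m$. Fix such $I^*$ and $H$.

*Step 2: shrinking an interval.* Let $0<\epsilon\le1/(8m)$ and $\ell'\ge\ell$. Suppose $I=[a,b]\subset I^*$ has $G'(I)\ge32H/\epsilon^2$. We show that some $B\subset I$ satisfies
$$d(B)\le\epsilon d(I),\qquad G'(B)\ge G'(I)/(20m^2).\tag{16}$$

Put $\delta=\epsilon d(I)/2$, so that $8HL'(I)\le\delta^2$. Cut $I$ at level $H$ using $\ell'$, and let $J=[u,v]$ be the last full block. Then $G(J)\ge H$, and (15) gives $\|y_k-y_u\|\le\delta$ for $u\le k\le b$.

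Every step in $I$ has length at most $\delta$. We can thus split $[a,u]$ into $n$ consecutive pieces with $\delta\le d(B)\le2\delta$ and at most one further piece with $d(B)<\delta$. For any of these pieces $B$, with right end $t$, (13) and (14) give
$$\Lambda(B)\cdot s_t\le5\delta^2,\qquad|\Lambda(B)\cdot(s_k-s_u)|\le5\delta^2\quad(k\in J).$$
If $X=\Lambda(B)\cdot s_u$ exceeded $15m^2\delta^2$, then $\mu=3\Lambda(B)/(2X)$ would witness $J\prec I^*$. This is excluded because $G(J)\ge H$.

Summing over the pieces and using (13), we obtain
$$\tfrac78d(I)^2\le(d(I)-\delta)^2-\delta^2\le15m^2(n+1)\delta^2 .$$
Since $15m^2\delta^2<d(I)^2/8$, it follows that $n\delta^2\ge d(I)^2/(20m^2)$. One of the $n$ pieces therefore satisfies (16).

*Step 3: a rank argument.* Put $\kappa=1/(2000m^2)$. Fix $0<\epsilon\le1/(8m)$ with
$$(m+1)!\,\epsilon\,\kappa^{-m^2}<16^{-m-1}.$$
Suppose, for a contradiction, that $G_1:=G(I^*)\ge3200H\epsilon^{-2}\kappa^{-m}$, and put $G_i=\kappa^{i-1}G_1$.

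We construct intervals $I^*=I_1\supset\cdots\supset I_{m+2}$ and sequences $\ell=\ell^1\le\ell^2\le\cdots$ such that $I_i=[a_i,b_i]$ has gain exactly $G_i$ with respect to $\ell^i$. Given $I_i$ with $i\le m+1$, write $G=G_i$ and $d=d(I_i)$, and set
$$\ell'_j=\ell^i_j+\lambda_j\cdot s_{b_i}/G .$$
By (13), $L'(I_i)\le3d^2/G$. Cut $I_i$ at level $G/100$ using $\ell'$, and let $B_1,\dots,B_n$ be the full blocks.

If $u$ is the left end of $B_n$, then (15) gives $\|y_{b_i}-y_u\|^2\le0.12\,d^2$. By (13),
$$\sum_{h<n}\Lambda(B_h)\cdot s_{b_i}\ge\tfrac34d^2,\qquad\text{while}\qquad\sum_{h<n}L'(B_h\cup B_{h+1})\le6d^2/G .$$
So for some $h<n$, the number $Y=L'(B_h\cup B_{h+1})$ and the vector $\mu_i=\Lambda(B_h)/(GY)$ satisfy
$$\mu_i\cdot s_{b_i}\ge\tfrac18,\qquad\mu_i\cdot s_k\le\tfrac1{20}\quad(k\in B_{h+1}).\tag{17}$$
The second inequality follows from (13) and (15).

Apply Step 2 to $B_{h+1}$. It yields $I_{i+1}\subset B_{h+1}$ with $d(I_{i+1})\le\epsilon d(B_{h+1})$ and $G'(I_{i+1})\ge\kappa G\ge1$. Let $\ell^{i+1}$ be the multiple of $\ell'$ that makes this gain exactly $\kappa G$.

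By (15), $d(B_h)d(B_{h+1})\le GY/100$. Hence (14) and the diameter bound give
$$|\mu_i\cdot(s_k-s_l)|\le0.06\,\epsilon+2/G\le\epsilon\qquad(k,l\in I_{i+1}).\tag{18}$$
For $k\le i$ we have $\ell'_j\ge\lambda_j\cdot s_{b_k}/G_k$, and therefore
$$0\le\mu_i\cdot s_{b_k}\le G_k/G_i\le\kappa^{-m}.\tag{19}$$

Finally, choose $t\in I_{m+2}$ and consider the matrix
$$\big(\mu_i\cdot(s_{b_k}-s_t)\big)_{1\le i,k\le m+1}.$$
It has rank at most $m$. By (17)–(19), its diagonal entries exceed $1/16$, its entries above the diagonal have modulus at most $\epsilon$, and all its entries have modulus at most $\kappa^{-m}$. Every term of the determinant other than the diagonal product contains an entry above the diagonal. The choice of $\epsilon$ therefore makes the determinant positive, a contradiction. ∎

**Theorem 2.10.** If (L) holds and $\sup_\gamma p_\gamma<\infty$, then $(W,\mathbf P)$ is admissible.

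*Proof.* Let $y^n$ be the part of $x^n$ supported on $\Gamma_1\cup\Gamma_2$. By Lemma 2.5, $x^n-y^n\to0$ and Lemma 2.7 applies. Lemma 2.6A and (10), with $t=\pm x^k_\gamma$, give
$$\sum_{\gamma\in\Gamma_2}|\zeta^j_\gamma x^k_\gamma|\le C\ell_j\qquad(k\ge j).$$

After changing signs of basis vectors, we may assume $\xi_\gamma=w_\gamma$ on $\Gamma_1$. There $f^*_\gamma\ge0$ and $D_\gamma(t)=2w_\gamma(f^*_\gamma+t)_-$. For $\gamma\in\Gamma_1$ put
$$\lambda_{j,\gamma}=-\zeta^j_\gamma\in[0,2w_\gamma],\qquad s_{k,\gamma}=\max(x^k_\gamma,0).$$
If $f^*_\gamma>0$, then $\lambda_{j,\gamma}=0$ for large $j$, because $x^j_\gamma\to0$. Since $\Gamma_1$ is finite, all large $j$ and all $k\ge j$ satisfy
$$\lambda_j\cdot s_j=0,\qquad0\le\lambda_{j,\gamma}(x^k_\gamma)_-\le D_\gamma(x^k_\gamma).$$
Lemma 2.7 now gives $2\langle y^j-y^{j-1},y^k\rangle=\lambda_j\cdot s_k+O(\ell_j)$. Consequently
$$\begin{aligned}\|y^k-y^{j-1}\|^2-\|y^k-y^j\|^2&=2\langle y^j-y^{j-1},y^k-y^j\rangle+\|y^j-y^{j-1}\|^2\\&=\lambda_j\cdot s_k+O(\ell_j).\end{aligned}$$

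Apply Proposition 2.9 with $C\ell_j$ in place of $\ell_j$. If $\Gamma_1$ is empty, take $m=1$ and zero vectors. For large $n<N$ we obtain
$$\|y^N-y^n\|^2\le C\sum_{j>n}\ell_j .$$
Thus $x^n$ converges in norm, necessarily to its weak limit 0. ∎

## 3 Consequences

### 3.1 The admissible exponents

**Theorem 3.1.** Let $\mathbf P$ be any family of exponents in $[1,\infty)$.

A) Suppose $0<\inf_\gamma w_\gamma\le\sup_\gamma w_\gamma<\infty$. Then $(W,\mathbf P)$ is admissible if and only if $\sup_\gamma p_\gamma<\infty$ or at most one exponent equals 1.

B) The pair $(W,\mathbf P)$ is admissible for every $W$ with $\inf_\gamma w_\gamma>0$ if and only if $\sup_\gamma p_\gamma<\infty$.

*Proof.* Weights bounded away from zero satisfy (L). Part A follows from Theorems 2.4A, 2.8 and 2.10. Part B follows from Theorems 2.4B and 2.10. ∎

So, given the existence of a minimizer, the finite subset of $[1,2]$ in [11, Theorem 2.15] can be replaced by any bounded subset of $[1,\infty)$, and by no unbounded one. Theorem 2.4B also shows that the upper bound on the weights in Theorem 2.8 cannot be dropped.

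### 3.2 Decomposition with mixed penalties

Section 3.2 of [11] applies the algorithm on $\mathcal H\times\mathcal H$ to
$$\|K(u+v)-g\|^2+\sum_\gamma w_{1,\gamma}|u_\gamma|^{p_1}+\sum_\gamma w_{2,\gamma}|v_\gamma|^{p_2}.\tag{20}$$
The Daubechies–Teschke model [6] has $p_1=1$, $p_2=2$, constant $w_{1,\gamma}$, and $w_{2,\gamma}$ proportional to $2^{-2|\gamma|}$, where $|\gamma|$ is the wavelet scale. These last weights are not bounded away from zero, so the convergence theorem of [11] does not cover the model. Condition (L) does.

**Corollary 3.2.** Let $p_1=1<p_2<\infty$, $\inf_\gamma w_{1,\gamma}>0$ and $\|K\|<1/\sqrt2$, and let the weights $w_{2,\gamma}>0$ be arbitrary. If (20) has a minimizer in $\mathcal H\times\mathcal H$, then the thresholding iterates $(u^n,v^n)$ converge in norm to a minimizer from every starting point.

*Proof.* The operator $(u,v)\mapsto K(u+v)$ has norm less than 1, and (L) holds with any $p_0\in(1,\min(p_2,2))$. Apply Theorem 2.10. ∎
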